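# Model-free FDR Control with Repaired Knockoff Features: The Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoff features control the false discovery rate (FDR) without a regression model, but constructing them usually requires a known or parametric distribution for the features. This paper shows that smoothness can replace that knowledge, and determines how much is needed. For $d$ features with an unknown density of smoothness $\beta>d/2$, knockoffs drawn from a consistent density estimate become asymptotically exact after a vanishing fraction of their entries is reset. No moments and no rate of estimation are required. For $d\ge3$, nontrivial knockoffs exist above the smoothness level $d/2-1/(d-1)$ and do not exist below it. The corresponding threshold for reproducing every exact knockoff distribution is $d/2-1/(2^d-2)$. Combined with projection correlation screening, the repair gives FDR control and sure screening in ultra-high dimensions, with no parametric model for either the response or the features.

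## 1 Introduction

When a study records far more features than observations, a common strategy is to discard most of them by marginal screening (Fan and Lv, 2008) and to test the survivors on fresh data. The knockoff filter (Barber and Candès, 2015, 2019; Candès et al., 2018) suits the second task because it can control the FDR whatever the regression function is. Liu, Ke, Liu and Li (2022) combined it with the projection correlation of Zhu et al. (2017). Their PC-Knockoff procedure is designed for nonlinear, heavy-tailed and multivariate data.

One step of this program is unsupported. The FDR theorem assumes exact knockoffs, while the algorithm matches only two moments. Liu et al. point out the resulting error from higher moments and from estimation, and leave it open. A better density estimate does not obviously help, because errors accumulate over the $n$ observations. The robustness bound of Barber, Candès and Samworth (2020) needs a Kullback–Leibler error of $o(1/n)$ per observation. The nonparametric rate $n^{-2\beta/(2\beta+d)}$ is too slow for every smoothness $\beta$.

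Several partial remedies are available. Huang and Janson (2020), the closest earlier work, condition on sufficient statistics and obtain exact knockoffs for Gaussian and discrete graphical models. Barber and Janson (2022) use approximate sufficiency to test parametric models. Fan et al. (2025) justify moment matching for particular statistics, and Romano, Sesia and Candès (2020) train knockoff generators without an exactness guarantee. For a single conditional independence hypothesis, Kim et al. (2022) study permutations within small bins. Some restriction on the distribution is unavoidable (Shah and Peters, 2020). We know of no earlier result that determines when a smoothness class admits knockoffs.

Our first contribution is a procedure that *repairs* plug-in knockoffs. It resets some entries to their original values so that a long list of sample moments is essentially unchanged by every swap of columns. For fixed $d$ and a consistent plug-in density, any $o(n/\log n)$ bounded moments can be balanced with $o(n)$ resets. Estimation error then has no effect on validity, and only approximation error remains. Smoothness $\beta>k/2$ suffices when the log-density has interactions of order at most $k$.

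Our second contribution is the exact threshold. Knockoffs can move $r$ coordinates of an observation at once above, but not below, the smoothness level
$$
\beta_r=\frac d2-\frac{r}{d(2^r-1)-r},\qquad 1\le r\le d,\quad d\ge3. \tag{1}
$$
Approximate sufficiency suggests the value $d/2$, as in the one-dimensional results of Nussbaum (1996) and Carter (2002). The true threshold is strictly smaller, because knockoffs can exploit approximate axis-parallel boxes that occur by chance in the sample.

Section 2 develops the repair, and Section 3 establishes (1). Section 4 gives two applications in ultra-high dimensions. Section 5 concludes, and the Appendix contains the proofs.

## 2 Knockoff features for an unknown density

### 2.1 Exchangeability and FDR

Let $\mathbf X$ be an $n\times d$ matrix whose rows $\mathbf x_i$ are independent with density $f$. The conditional law of each response $\mathbf y_i$ is arbitrary, except that it depends on $\mathbf x_i$ only through an active set $\mathcal A$. A *sampler* produces $\widetilde{\mathbf X}$ from $\mathbf X$ and auxiliary randomness, without using $f$ or the responses $\mathbf Y$.

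For $S\subseteq\{1,\dots,d\}$, let $(\mathbf X,\widetilde{\mathbf X})_S$ be the pair obtained by exchanging the columns in $S$. A law is *swap-invariant* if all such exchanges preserve it. We measure the error of a sampler by the total variation distance between laws,
$$
\Delta_n(f)=\max_S\ \mathrm{TV}\{(\mathbf X,\widetilde{\mathbf X}),\,(\mathbf X,\widetilde{\mathbf X})_S\}.
$$
This distance concerns the entire data matrix. Exact knockoffs have $\Delta_n=0$.

A *knockoff statistic* is a vector $(\widehat W_j)$ such that exchanging column $j$ changes the sign of $\widehat W_j$ and nothing else. The knockoff+ filter selects $\{j:\widehat W_j\ge T_\alpha\}$, where $T_\alpha$ is the smallest positive $t\in\{|\widehat W_j|\}$ satisfying
$$
1+\#\{j:\widehat W_j\le-t\}\le\alpha\,\#\{j:\widehat W_j\ge t\}. \tag{2}
$$
If there is no such $t$, then $T_\alpha=\infty$.

**Lemma 1.** *For every response model and every knockoff statistic, $\mathrm{FDR}\le\alpha+\Delta_n(f)$.*

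### 2.2 The repair procedure

The procedure rests on a fact about arbitrary large sets of sign matrices.

**Lemma 2.** *Let $E\subseteq\{\pm1\}^{m\times d}$ have $2^{md}e^{-\kappa m}$ elements. There is a swap-invariant law $\Gamma_E$ of a pair $(\varepsilon,\widetilde\varepsilon)$ such that $\varepsilon$ is uniform on $E$ and, for every column $j$,*
$$
\frac1m\sum_{i=1}^m\Pr(\widetilde\varepsilon_{ij}=\varepsilon_{ij})\le2\kappa^{1/(d+2)}.
$$

For small $\kappa$, the matrix $\widetilde\varepsilon$ is nearly the opposite of $\varepsilon$, yet every columnwise mixture of the two stays in $E$. We fix one such law for each $E$. It can be found by linear programming.

Let $g$ be a positive working density, and let $Q$ be any swap-invariant law of $(\mathbf x,\mathbf x')$ with first marginal $g$. Both are chosen independently of $\mathbf X$. Drawing $\mathbf x_i'$ from $Q(\cdot\mid\mathbf x_i)$ gives *plug-in knockoffs*, of which Gaussian second-order knockoffs are an example. Fix also a cube $\mathcal C$ and a dictionary $\phi=(\phi_1,\dots,\phi_K)$ with $|\phi_l|\le1$ on $\mathcal C$.

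**Algorithm 1 (Repaired knockoffs).**

1. *Plug-in step.* Draw the $\mathbf x_i'$. If $\mathbf x_i$ or $\mathbf x_i'$ lies outside $\mathcal C$, put $\widetilde{\mathbf x}_i=\mathbf x_i$ and set row $i$ aside.
2. *Masking step.* In the other rows, list each pair $\{X_{ij},X'_{ij}\}$ in random order as $(z_{ij}^+,z_{ij}^-)$. Let $\varepsilon_{ij}$ be the sign that marks the original. In rows set aside, let the $\varepsilon_{ij}$ be fair coin flips. For a sign matrix $\sigma$, write $\mathbf x_i(\sigma)=(z_{ij}^{\sigma_{ij}})_j$.
3. *Balancing step.* Summing over the rows not set aside, define
$$
T(\sigma)=\Big(\Big\lfloor n^3\sum_i\phi_l\{\mathbf x_i(\sigma)\}\Big\rfloor\Big)_{l\le K},\qquad E=\{\sigma:T(\sigma)=T(\varepsilon)\}.
$$
Draw $\widetilde\varepsilon$ from $\Gamma_E(\cdot\mid\varepsilon)$, and put $\widetilde{\mathbf x}_i=\mathbf x_i(\widetilde\varepsilon)$ in these rows.

Each output entry either keeps its plug-in value or is *reset* to the original value. Write $\mathrm{osc}$ for supremum minus infimum, and put
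$$
\omega=\inf_{\|\theta\|_1\le n^2}\ \mathrm{osc}_{\mathcal C}\{\log(f/g)-\theta^{\mathrm T}\phi\},\qquad \Delta^*=\frac{\sqrt n\,\omega}{2}+\frac2n .
$$

**Theorem 1 (Repair).** *For $n\ge3$, Algorithm 1 satisfies $\Delta_n(f)\le\Delta^*$. In every column, the expected fraction of reset entries is at most*
$$
6\Big\{\mathrm{TV}(f,g)+\frac{K\log n}{n}\Big\}^{1/(d+2)}+2\Pr(\mathbf x\notin\mathcal C)+\Delta^* .
$$

**Remark 1.** Since $g$ is known, a multiple of $\log g$ can be included in the dictionary. Validity then depends only on how well the dictionary approximates $\log f$. A poor working density may cost power, but it does not affect the FDR bound. Conditioning on a statistic is the idea of Huang and Janson (2020). Lemma 2 is what allows the statistic to be arbitrary while retaining almost all of a given set of knockoffs.

### 2.3 Smooth and heavy-tailed features

Put $\ell=\lceil\beta\rceil-1$. Let $\|u\|_\beta$ be the Hölder norm that bounds all derivatives of order at most $\ell$, together with the $(\beta-\ell)$-Hölder constants of those of order $\ell$.

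**Condition 1 (Smooth interactions).** Up to an additive constant, $\log f(\mathbf x)=\sum_{|I|=k}u_I(\mathbf x_I)$ on $\mathbb R^d$. For every $R\ge1$, the unknown functions satisfy $\|u_I\|_\beta\le LR^L$ on $[-R,R]^k$.

With $k=d$, no structure beyond smoothness is imposed. No moments are assumed. For example, multivariate Cauchy and $t$ densities satisfy the condition with $k=d$ and every $\beta$.

Fix $\gamma\in(k/(2\beta),1)$ and take $\mathcal C=[-\log n,\log n]^d$. For each $I$, divide the range of $\mathbf x_I$ into cubes of side $h\asymp n^{-\gamma/k}$. The dictionary consists of $(\log g)/n$ and, for each small cube, the centered monomials of degree at most $\ell$ multiplied by its indicator.

**Theorem 2 (Asymptotically exact knockoffs).** *Fix $k$, $L$ and $\beta>k/2$, and let $d=o(\log n)$. Uniformly over $f$ satisfying Condition 1 and $g$ with $|\log g|\le n$ on $\mathcal C$,*
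$$
\Delta_n(f)\le n^{1/2-\gamma\beta/k+o(1)}+2/n\longrightarrow0 .
$$
*The expected fraction of reset entries is at most $6\,\mathrm{TV}(f,g)^{1/(d+2)}+2\Pr(\mathbf x\notin\mathcal C)+o(1)$.*

For fixed $d$ and $f$, the reset fraction therefore vanishes whenever $g$ is consistent, however slowly. A histogram built from $o(n)$ separate observations, mixed with a small Gaussian component, is enough.

The linear program in Algorithm 1 has exponential size. For $k=d$ this can be avoided. Let $\mathcal H(\beta,L)$ denote the densities on $[0,1]^d$ with $\|\log f\|_\beta\le L$.

**Proposition 1.** *Fix $d$, $\beta>d/2$, $\eta>0$ and a regular grid on $[0,1]^d$. Let $g$ be a histogram on this grid with $|\log g|\le n$. Suppose the plug-in step changes the cell of an observation but keeps its position within the cell. Then the repair can be done in time polynomial in $n$, with $\sup_{\mathcal H(\beta,L)}\Delta_n\to0$ and expected reset fraction at most $4\{\mathrm{TV}(f,g)+\eta\}^{1/(d+2)}+o(1)$.*

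## 3 The smoothness threshold

### 3.1 Motivation

The following heuristic explains (1). A sample of size $n$ says almost nothing about fluctuations of $\log f$ at the scale $h=n^{-1/d}$, and these can have gradient $h^{\beta-1}$. If a swap displaces each point of the sample by $\delta$, it changes the log-likelihood by about $\sqrt n\,\delta h^{\beta-1}$. Taking $\delta=h$ gives the condition $\beta>d/2$.

A sampler can do better by moving observations almost onto other observations. If a row differs from its knockoff in $r$ coordinates, its swapped versions are the $2^r$ corners of a box. Every corner must then lie within $\delta$ of a data point. The expected number of such boxes through a given row is of order $(n\delta^{D_r})^{2^r-1}$, where
$$
D_r=d-\frac{r}{2^r-1}.
$$
The best available accuracy is therefore $\delta=n^{-1/D_r}$, which is much smaller than $h$. This gives the threshold $1+d/2-d/D_r$, which equals $\beta_r$.

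### 3.2 The phase transition

Let $\widehat Q_n$ be the empirical law of the pairs $(\mathbf x_i,\widetilde{\mathbf x}_i)$. Let $\mathrm{Wass}$ be the Wasserstein distance of order one, and let $C_d$ denote constants that depend only on $d$.

**Theorem 3 (Sharp threshold).** *Fix $d\ge3$, $1\le r\le d$ and $L>0$.*

*(i) Suppose $\beta>\beta_r$. Let $Q$ be a swap-invariant law on $[0,1]^{2d}$, with first marginal density $g$, under which $\mathbf x$ and $\mathbf x'$ differ in at most $r$ coordinates. There is a sampler, using $Q$ but not $f$, such that*
$$
\Delta_n(f)=o(1),\qquad \mathrm E\,\mathrm{Wass}(\widehat Q_n,Q)\le C_d\,\mathrm{TV}(f,g)+o(1),
$$
*uniformly over $f\in\mathcal H(\beta,L)$ and $Q$.*

*(ii) Suppose $0<\beta<\beta_r$, and fix $\tau>0$. For any sequence of samplers, let $M_n$ be the fraction of rows in which $|X_{ij}-\widetilde X_{ij}|\ge\tau$ for at least $r$ indices $j$. When the features are independent and uniform,*
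$$
\mathrm E\,M_n\le C_d\sup_{f\in\mathcal H(\beta,L)}\Delta_n(f)+o(1).
$$

The case $r=1$ decides whether nontrivial knockoffs exist. Estimate $g$ from $o(n)$ rows that are left unchanged, and let $Q$ redraw one randomly chosen coordinate from its conditional law under $g$. Above $\beta_1=d/2-1/(d-1)$, part (i) gives asymptotically exact knockoffs that move every feature by a nonvanishing amount in a positive fraction of rows. Below $\beta_1$, any sampler that is asymptotically exact over the class essentially copies the data, even when the true features are independent.

The case $r=d$ decides whether ignorance of $f$ restricts the choice of knockoffs. Above $\beta_d=d/2-1/(2^d-2)$, every knockoff law for a consistent estimate can be reproduced with $\Delta_n\to0$. Below $\beta_d$, even an independent copy of independent uniform features cannot be reproduced by a sampler that is valid over the class. For $d=3$, the three thresholds are $1$, $17/14$ and $4/3$.

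**Remark 2.** Part (ii) covers all samplers, including those that train on the data or couple the rows arbitrarily. It concerns the exchangeability that defines knockoffs, and does not exclude other routes to FDR control.

## 4 FDR control in ultra-high dimensions

### 4.1 Screening followed by repair

Now let there be $p$ features, of which $s=|\mathcal A|$ are active, and fix $d\ge s$. Split the sample into three parts. Use the first to retain the $d$ features with the largest projection correlation $\widehat{\mathrm{PC}}$ with the response. Use the second to fit $g$ to their joint density $f$, subject to $|\log g|\le n$ on $\mathcal C$. On the third part, of size $n$, run Algorithm 1 and apply (2) to
$$
\widehat W_j=\widehat{\mathrm{PC}}(\mathbf X_j,\mathbf Y)^2-\widehat{\mathrm{PC}}(\widetilde{\mathbf X}_j,\mathbf Y)^2 .
$$
Let $\mathcal E$ be the event that screening retains $\mathcal A$. Let $W_j=\mathrm{PC}(X_j,\mathbf y)^2-\mathrm{PC}(X_j',\mathbf y)^2$ be the population statistic for the plug-in knockoff, and write $\mathrm{Pcov}$ for projection covariance.

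**Theorem 4 (FDR control and sure screening).** *Suppose all $d$-dimensional marginal densities of the features satisfy Condition 1 with common constants and $\beta>k/2$.*

*(i) For every response model, $\mathrm{FDR}\le\alpha+\Pr(\mathcal E^c)+o(1)$.*

*(ii) Suppose also that the laws of the individual features are tight, $\mathrm{TV}(f,g)\to0$ in probability and $\Pr(\mathcal E)\to1$. Assume that, for some $c>0$, $\mathrm{Pcov}(\mathbf y,\mathbf y)\ge c$ and $\Pr(\min_{j\in\mathcal A}W_j\ge c\mid\mathcal E)\to1$. If $\alpha\ge1/s$, all active features are selected with probability tending to one.*

For fixed $d$ and signals bounded away from zero, these are the two guarantees of Liu et al. (2022) without their assumption that exact knockoffs are supplied. The dimension $p$ enters only through $\Pr(\mathcal E)$. Under their signal-gap condition, their Theorem 3 gives $\Pr(\mathcal E)\to1$ with $p$ growing exponentially in a power of the screening sample size. Part (i) holds even if $g$ is Gaussian and the features are Cauchy.

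### 4.2 Locally dependent features

When the pattern of dependence is known, the screening event can be dispensed with.

**Condition 2 (Nonparametric graphical model).** The density is supported on $[0,1]^p$. Up to a constant, $\log f=\sum_Iu_I(\mathbf x_I)$, where $I$ runs over the cliques of size at most $k$ in a known graph of maximum degree $\lambda$. The unknown functions satisfy $\|u_I\|_\beta\le L$.

We use the blocking device of Huang and Janson (2020). Properly color the graph with $\lambda+1$ colors, and assign an equal share of the rows to each color. Column $j$ is changed only in the rows of its own color. On those rows, let $T^{(j)}$ be the rounded sums $\lfloor n^3\sum_i\phi_l(\mathbf x_i)\rfloor$, where $\phi_l$ ranges over the local monomials of Section 2.3 for the cliques containing $j$. Draw this part of $\widetilde{\mathbf X}_j$ uniformly from the values that leave $T^{(j)}$ unchanged, independently over $j$.

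**Theorem 5.** *Fix $k$, $\lambda$, $L$ and $\beta>k/2$, and put $\zeta=\gamma\beta/k-1/2>0$. Under Condition 2 the following hold, with constants $c,C>0$ that do not depend on $p$.*

*(i) For all large $n$, all $t\in(0,1]$, every response model and every knockoff statistic,*
$$
\mathrm{FDR}\le\alpha e^{2t+1/n}+Cp\exp(-ct^2n^{2\zeta}).
$$

*(ii) Choose $i$ uniformly among the rows of the color of $j$. Given $i$ and the other original columns, the law of $(X_{ij},\widetilde X_{ij})$ is at expected total variation distance $o(1)$ from that of two independent draws from the true conditional law of $X_{ij}$. This holds uniformly in $j$.*

Thus $\mathrm{FDR}\le\alpha+o(1)$ when $\log p=O(n^a)$ with $a<2\beta/k-1$ and $\gamma$ is close to one. Neither sparsity of the response model nor a minimum signal is needed. For a Markov chain with unknown, position-dependent log-transition densities, any smoothness $\beta>1$ suffices.

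## 5 Conclusion

Knockoffs do not require a parametric model for the features. Estimation error can be removed by resetting a few entries, and (1) gives the smoothness at which asymptotically exact knockoffs become possible. This supplies the missing step in model-free screening with knockoff features.

The results are theoretical, and several limits remain. The boundary cases $\beta=\beta_r$ are not settled. Without a known graph, the bound on resets needs $d=o(\log n)$ and converges slowly. The polynomial in Proposition 1 has a large degree, and we do not claim a practical implementation.

## Appendix: Proofs

We repeatedly use two elementary facts.

* **(F1)** If two laws have a log-density ratio of oscillation at most $\omega$, their Kullback–Leibler divergence is at most $\omega^2/8$. This is Hoeffding's lemma.
* **(F2)** If two laws of a pair $(U,V)$ are within total variation $\Delta$, the expected total variation between their conditional laws of $U$ given $V$ is at most $2\Delta$.

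### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Apply a uniformly random swap to $(\mathbf X,\widetilde{\mathbf X})$, and then generate $\mathbf Y$ from the resulting first matrix. The new joint law is within $\Delta_n$ of the true one and is invariant under swaps of inactive columns. Under it, knockoff+ has FDR at most $\alpha$ (Candès et al., 2018, Theorem 3.4). Independence of the rows is not needed for this (Huang and Janson, 2020, Theorem 2.1). The false discovery proportion lies in $[0,1]$, which gives the claim. ∎

*Lemma 2.* Put $\eta=\kappa^{1/(d+2)}$. If $\eta=0$ take $\widetilde\varepsilon=-\varepsilon$, and if $\eta\ge1/2$ take $\widetilde\varepsilon=\varepsilon$. Otherwise let $U$ be uniform on $\{\pm1\}^m$. Let $N$ be the law of $(u,v)$, where $u\sim U$ and each $v_i$ independently equals $u_i$ with probability $\eta$.

Borell's reverse hypercontractive inequality (Borell, 1982; Mossel et al., 2006) states the following. If two uniform sign vectors have independent coordinate pairs of correlation $\pm(1-t)$, with $0<t<1$, then
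$$
\mathrm E\,F(u)G(v)\ge(\mathrm EF^t)^{1/t}(\mathrm EG^t)^{1/t}\qquad\text{for all }F,G\ge0 .
$$
It applies to $N$ with $t=2\eta$.

For a law $P$ on $\{\pm1\}^m$, let $\Gamma[P]$ minimize $\mathrm{KL}(\cdot\|N)$ among couplings of $P$ with itself. The minimizer is unique and hence symmetric. Convex duality, Borell's inequality and the variational formula for $\mathrm{KL}$ give
$$
\begin{aligned}
\mathrm{KL}(\Gamma[P]\|N)&=\sup_{a,b}\big\{\mathrm E_Pa+\mathrm E_Pb-\log\mathrm E_Ne^{a(u)+b(v)}\big\}\\
&\le\frac2t\sup_a\big\{t\,\mathrm E_Pa-\log\mathrm E_Ue^{ta}\big\}=\frac{\mathrm{KL}(P\|U)}{\eta}.
\end{aligned}\tag{A.1}
$$
This entropic form of the inequality is known (Kamath, 2015).

We now add the columns of $\widetilde\varepsilon$ one at a time, following the sequential scheme of Bates et al. (2021). Start with $\varepsilon$ uniform on $E$. At step $j$, let $V_j=(\varepsilon_{-j},\widetilde\varepsilon_1,\dots,\widetilde\varepsilon_{j-1})$, and let $P_{V_j}$ be the conditional law of the column $\varepsilon_j$ given $V_j$. Give $(\varepsilon_j,\widetilde\varepsilon_j)$ the conditional law $\Gamma[P_{V_j}]$. This preserves the law of the existing variables.

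The extended law is invariant under swap $j$, because $\Gamma[P]$ is symmetric. It remains invariant under earlier swaps, because they preserve both the law of $V_j$ and the conditional law $P_{V_j}$.

Let $H_j$ be the divergence of the law after step $j$ from $N^{\otimes j}\otimes U^{\otimes(d-j)}$. Then $H_0=\kappa m$, and the chain rule with (A.1) gives $H_j\le H_{j-1}/\eta$. Hence $H_d\le\eta^2m$. The reference law is a product over rows. Superadditivity of $\mathrm{KL}$ and Pinsker's inequality therefore bound the average agreement probability in each column by $\eta+\{H_d/(2m)\}^{1/2}\le2\eta$. ∎

### A.2 Proofs of Theorems 1 and 2 and Proposition 1

We state the balancing step in a form that is used again in Section A.3.

**Lemma A.1.** *Let $m\le n$ and $n\ge3$. Suppose a sampler constructs an object $\mathcal O$ and signs $\varepsilon\in\{\pm1\}^{m\times d}$ with the following properties.*

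*(a) $\mathbf X=\mathbf X(\varepsilon)$ for a map $\sigma\mapsto\mathbf X(\sigma)$ determined by $\mathcal O$, whose $j$th column depends only on the $j$th column of $\sigma$.*

*(b) Writing $\sigma_b$ for row $b$ of $\sigma$,*
$$
\Pr(\varepsilon=\sigma\mid\mathcal O)\propto\exp\sum_{b=1}^m\{\theta^{\mathrm T}\Phi_b(\sigma_b)+\rho_b(\sigma_b)\}.
$$
*Here the $\mathbb R^K$-valued maps $\Phi_b$ are known given $\mathcal O$, $\|\sum_b\Phi_b\|_\infty\le n$, $\|\theta\|_1\le n^2$ and $\mathrm{osc}\,\rho_b\le\omega$.*

*Put $T(\sigma)=\lfloor n^3\sum_b\Phi_b(\sigma_b)\rfloor$ and $E=\{T=T(\varepsilon)\}$. Draw $\widetilde\varepsilon\sim\Gamma_E(\cdot\mid\varepsilon)$ and output $\mathbf X(\widetilde\varepsilon)$. Then $\Delta_n\le\Delta^*=\sqrt n\,\omega/2+2/n$. In each column, the expected fraction of agreements between $\varepsilon$ and $\widetilde\varepsilon$ is at most*
$$
2\{\kappa_0+5K\log n/m\}^{1/(d+2)}+\Delta^*,
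$$
*where $m\kappa_0$ is the expected divergence of the law in (b) from the uniform law.*

*Proof.* Condition on $\mathcal O$. By (F1) and Pinsker's inequality, deleting the $\rho_b$ changes the law in (b) by at most $\sqrt n\,\omega/4$ in total variation. The resulting probabilities vary by a factor of at most $e^{1/n}$ on each level set of $T$. Averaging them over each level set therefore costs at most $1/n$ more.

Under the averaged law, $(\varepsilon,\widetilde\varepsilon)$ is a mixture of the laws $\Gamma_E$, so it is swap-invariant. By (a), so is the pair of data matrices. The true law is within $\Delta^*/2$ of this one, which gives $\Delta_n\le\Delta^*$.

The statistic $T$ has at most $(2n^4+1)^K\le n^{5K}$ values. With $H$ denoting entropy,
$$
\mathrm E\log(2^{md}/|E|)\le md\log2-H(\varepsilon\mid T,\mathcal O)\le m\kappa_0+5K\log n .
$$
By (F2), the true law of $\varepsilon$ given $(T,\mathcal O)$ is on average within $\Delta^*$ of the uniform law on $E$. Lemma 2 and Jensen's inequality finish the proof. ∎

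*Theorem 1.* Let $\mathcal O$ contain the masked pairs and the rows set aside. Since $\mathcal C$ is a product set, whether a row is set aside depends only on its masked pairs. By swap invariance of $Q$, the law of the masked pairs $z$ and signs $\sigma$ of one row is
$$
2^{-d}\,(f/g)\{\mathbf x(\sigma)\}\,Q(dz).
$$
Lemma A.1 therefore applies with $m=n$, $\Phi_i=\phi\{\mathbf x_i(\sigma)\}$ and $\rho_i$ equal to the approximation remainder. Both are taken to be zero in rows set aside.

The displayed law is at distance $\mathrm{TV}(f,g)$ from the law in which $z\sim Q$ and $\sigma$ is independent and uniform. For any law $\pi$ on $\{\pm1\}^d$,
$$
\mathrm{KL}(\pi\|\mathrm{unif})\le\chi^2(\pi\|\mathrm{unif})\le2^{d+1}\mathrm{TV}(\pi,\mathrm{unif}).
$$
Thus (F2) gives $\kappa_0\le2^{d+2}\mathrm{TV}(f,g)$. The balancing step resets an expected fraction of at most $4\{\mathrm{TV}(f,g)+K\log n/n\}^{1/(d+2)}+\Delta^*$.

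Finally, the law of $\mathbf x'$ is within $2\mathrm{TV}(f,g)$ of $f$. A row is therefore set aside with probability at most $2\Pr(\mathbf x\notin\mathcal C)+2\mathrm{TV}(f,g)$. Adding the two bounds proves the theorem. ∎

*Theorem 2.* Approximate each $u_I$ by its Taylor polynomial on each small cube, and give $(\log g)/n$ the coefficient $-n$. Then
$$
K=n^{\gamma+o(1)},\qquad\|\theta\|_1\le n+n^{\gamma+o(1)},\qquad\omega\le n^{-\gamma\beta/k+o(1)}.
$$
Since $d=o(\log n)$, we have $(K\log n/n)^{1/(d+2)}\to0$. Apply Theorem 1. ∎

*Proposition 1.* Take $\mathcal C=[0,1]^d$, and subdivide all grid cells identically into cubes of side $h\asymp n^{-\gamma/d}$. The position of a row within its cell is determined by the masked pairs. Sort the rows by the small cube containing this position, and split each class into groups of $m=\lceil C\log n\rceil$ rows. Reset the $O(n^\gamma\log n)$ rows left over.

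Within a group, only a bounded number $K_0$ of dictionary functions can be nonzero. Balance each group separately. In the proof of Lemma A.1, deleting all remainders costs $O(\sqrt n\,h^\beta)=o(1)$. Averaging costs $O(n^{-2})$ per group, because the coefficients relevant to a group have $\ell_1$ norm $O(n)$. Hence $\Delta_n\to0$.

Take $C\ge K_0/\eta$. The agreement bound for each group, Jensen's inequality and the above bound on $\kappa_0$ give the stated reset fraction. Each linear program has at most $4^{md}=n^{O(1)}$ variables. ∎

### A.3 Proof of Theorem 3(i)

We use Pippenger's theorem in its matching form (see Alon and Spencer, 2008, Theorem 4.7.1, for the equivalent covering form). For a fixed edge size and $a>0$, there are $\xi>0$ and $\mu_0$ with the following property. Suppose that, for some $\mu\ge\mu_0$, a uniform hypergraph has all degrees at most $2\mu$, all but a fraction $\xi$ of its degrees in $(1\pm\xi)\mu$, and at most $\xi\mu$ edges through any two vertices. Then it has a matching that misses at most a fraction $a$ of the vertices.

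**Lemma A.2.** *Fix $1\le t\le d$. For each $v\in\{0,1\}^t$, draw $m$ points uniformly from $\{1,\dots,N\}^d$, all independently. Call a tuple with one point from each sample a box if its points agree in every coordinate $j>t$, and if for $j\le t$ the $j$th coordinate depends only on $v_j$. Suppose $N\to\infty$, $m/N^{D_t}\to\infty$ and $m/N^{D_t}=N^{o(1)}$. Then disjoint boxes cover all but $o_P(m)$ points.*

*Proof.* There are $N^{d+t}$ box configurations. Given any one point, the expected number of boxes through it is therefore $\mu=(m/N^{D_t})^{2^t-1}\to\infty$.

Condition on a given tuple being a box. Consider other tuples that share exactly its points indexed by $V$, where $2\le|V|<2^t$. Let $u\ge1$ be the number of coordinates that vary on $V$, so that $|V|\le2^u$. The expected number of these tuples that are boxes is at most
$$
N^{t-u}(m/N^d)^{2^t-|V|},\qquad\text{where }m/N^d=N^{-t/(2^t-1)+o(1)} .
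$$
For $u=t$ this tends to zero. For $u<t$, the exponent of $N$ is at most $t\{(2^u-1)/(2^t-1)-u/t\}+o(1)$, which is negative by strict convexity of $2^u$.

The box indicators of tuples that share just one point are uncorrelated. Each degree therefore has variance at most $\mu\{1+o(1)\}$, and $\mathrm E[\deg\cdot\mathbf 1\{\deg>2\mu\}]=O(1)$. Delete every box through a point of degree above $2\mu$, and every box that shares two points with another. This removes $o_P(m\mu)$ boxes. By Chebyshev's and Markov's inequalities, the remaining hypergraph meets Pippenger's conditions for any fixed $\xi$, with probability tending to one. ∎

**Step 1: types.** Fix a dyadic integer $G$ and divide each axis into $G$ coarse intervals. The *type* of a pair $(\mathbf x,\mathbf x')$ records, for each $j$, the unordered pair of intervals containing $x_j$ and $x_j'$. If $t$ of these pairs consist of distinct intervals, the type has $2^t$ corner cells. Under $Q$ we have $t\le r$. Swap invariance makes the cell of $\mathbf x$ uniform over the corners given the type, and $\mathbf x'$ lies in the opposite corner.

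Assign each row a type independently, using the conditional law under $Q$ given its coarse cell. In cells of $Q$-probability zero, use the type with $t=0$.

**Step 2: boxes.** For types with $t\ge1$, use a fine dyadic grid of side $\delta_t\asymp(\log n/n)^{1/D_t}$. A box is a set of $2^t$ rows of one type, one in each corner, whose fine cells form a product set. For each type, choose uniformly among the largest families of disjoint boxes. Rows outside the chosen boxes are their own knockoffs.

Consider first ideal data, in which the cell and type follow their law under $Q$ and each point is uniform within its cell. Types of probability below $(\log n)^{-1/2}$ account for $o(n)$ rows in expectation. For every other type the corner counts are asymptotically equal, and Lemma A.2 applies with $N=1/(G\delta_t)$. So $o(n)$ rows with $t\ge1$ are left uncovered in expectation.

A real row can be coupled with an ideal row so that they differ with probability at most $\mathrm{TV}(f,g)+O(1/G)$. Each differing row destroys at most one box of a given family. The expected fraction of real rows with $t\ge1$ left uncovered is thus at most
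$$
2^d\,\mathrm{TV}(f,g)+O(1/G)+o(1). \tag{A.2}
$$

**Step 3: masking.** To flip a box in one of its $t$ varying coordinates, translate that coordinate of each of its rows to the other fine interval. Each row keeps its position within the interval. Flips in the remaining coordinates do nothing. These maps commute and preserve Lebesgue measure.

A flip only permutes the fine cells among the rows of one box. It therefore preserves the probability of the assigned types. It also relabels the hypergraph of boxes while fixing each chosen box as a set, so it preserves the probability of the chosen family.

Flip every box $b$ in every coordinate $j$ according to independent fair signs $\varepsilon_{bj}$. Let $\mathcal O$ consist of the flipped data, the types and the chosen boxes. Let $\mathbf X(\sigma)$ be the result of flipping these data again by $\sigma$, so that $\mathbf X=\mathbf X(\varepsilon)$. By the invariances just noted,
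$$
\Pr(\varepsilon=\sigma\mid\mathcal O)\propto\prod_b\prod_{i\in b}f\{\mathbf x_i(\sigma_b)\}.
$$
Append rows of fair signs that have no effect, so that $\varepsilon$ has $n$ rows.

**Step 4: balancing.** We have $\beta>\beta_r\ge1$, so there is $\gamma<1$ with $1/D_r+\gamma(\beta-1)/d>1/2$. Approximate $\log f$ by Taylor polynomials on dyadic cubes of side $h\asymp n^{-\gamma/d}$. The remainder has gradient $O(h^{\beta-1})$ within each cube. Since $D_t\le D_r<d$, each fine cell lies within one cube and has side $O(\delta_r)$.

In every orientation, a box has exactly one row in each of its fine cells. The sum of the remainder over a box therefore has oscillation $\omega=O(\delta_rh^{\beta-1})=o(n^{-1/2})$. Similarly, the sum of $\log f$ over a box has oscillation $O(\delta_r)$, so $\kappa_0\to0$ by (F1). Apply Lemma A.1 with $K=O(n^\gamma)$. It gives $\Delta_n\to0$, and $\widetilde\varepsilon_b=-\varepsilon_b$ for all but an expected $o(n)$ boxes.

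In a fully flipped box, each knockoff lies in the corner opposite to its original. The law of the cell and type of a row is within $\mathrm{TV}(f,g)$ of their law under $Q$. Together with (A.2) and the law of large numbers, this gives
$$
\mathrm E\,\mathrm{Wass}(\widehat Q_n,Q)\le C_d\,\mathrm{TV}(f,g)+O(1/G)+o(1).
$$
For fixed $G$, all error terms are uniform in $f$ and $Q$. Letting $G\to\infty$ sufficiently slowly completes the proof. ∎

### A.4 Proof of Theorem 3(ii)

Write $\Delta=\sup_f\Delta_n(f)$. Since $\beta_r>d/4$, we can fix $\beta'$ with $\max(\beta,d/4)<\beta'<\beta_r$. Fix a small $\xi>0$. Constants $C$ below do not depend on $\xi$ or $n$.

**Step 1: a prior.** For $u\in(0,1)^d$, put $z=u-(1/2,\dots,1/2)$ and define
$$
w(u)=\exp\Big\{-\sum_j\frac1{u_j(1-u_j)}\Big\},\qquad\psi(u)=w(u)\,(z,\ \|z\|^2-b)\in\mathbb R^{d+1}.
$$
Here $b>0$ is chosen so that $\int\psi=0$. Extended by zero, $\psi$ is smooth. It does not vanish in the open cube.

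The map $\psi$ is injective in the open cube. Indeed, $t(z,\|z\|^2-b)=(z',\|z'\|^2-b)$ with $t>0$ implies $(t-1)(t\|z\|^2+b)=0$. Its derivative is also injective. A null direction $v$ would satisfy $(v,2z^{\mathrm T}v)=t(z,\|z\|^2-b)$ for some real $t$, which forces $t(\|z\|^2+b)=0$ and hence $v=0$. Compactness now gives $c_\xi>0$ such that
$$
\|\psi(u)-\psi(v)\|\ge c_\xi\|u-v\|\quad\text{for }u\in[\xi,1-\xi]^d,\ v\in[0,1]^d. \tag{A.3}
$$

Divide $[0,1]^d$ into cubes of side $h=1/\lceil(n/\xi)^{1/d}\rceil$. Attach to each cube $c$ an independent uniform $\theta_c\in\{\pm1\}^{d+1}$. On that cube set
$$
f_\theta=1+a\,\theta_c^{\mathrm T}\psi(u),\qquad a=c_0h^{\beta'},
$$
where $u$ is the rescaled position. For small $c_0$, every $f_\theta$ belongs to $\mathcal H(\beta,L)$ and takes values in $[1/2,3/2]$.

Put $\Psi=\int\psi\psi^{\mathrm T}$. By the second moment calculation of Ingster (1987), the mixture law of $\mathbf X$ satisfies, relative to the uniform law,
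$$
1+\chi^2=\mathrm E\Big(1+a^2h^d\sum_c\theta_c^{\mathrm T}\Psi\theta_c'\Big)^n\le\exp(Cn^2a^4h^d)\to1 .
$$
Here $\theta'$ is an independent copy of $\theta$, and the limit uses $\beta'>d/4$. It therefore suffices to bound $\mathrm EM_n$ under the mixture.

**Step 2: swaps must preserve the posterior.** Fix $S$. Let $\mathbf X^S$ be the first matrix after the swap, with rows $\mathbf x_i^S$. Let $\pi_{\mathbf X}$ be the posterior law of $\theta$ given $\mathbf X$.

The sampler does not use $\theta$, so the law of $\theta$ given $(\mathbf X,\widetilde{\mathbf X})$ is $\pi_{\mathbf X}$. Under the swapped joint law, the conditional law at the same point is $\pi_{\mathbf X^S}$. The two joint laws are within $\Delta$, and (F2) gives
$$
\mathrm E\,\mathrm{TV}(\pi_{\mathbf X},\pi_{\mathbf X^S})\le2\Delta .
$$
Both posteriors are products over cubes. Let $H_c^2$ be one minus the Hellinger affinity of their factors at $c$. Since $\mathrm{TV}\ge1-\exp(-\sum_cH_c^2)$,
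$$
\Pr\Big(\sum_cH_c^2>1\Big)\le4\Delta . \tag{A.4}
$$

**Step 3: swapped rows must lie near data points.** Call row $i$ *regular* if all of the following hold:

* $\mathbf x_i^S$ is at least $\xi h$ from the boundary of its cube;
* it is the only row of $\mathbf X^S$ in that cube;
* the cube contains at most one row of $\mathbf X$.

We have $nh^d\le\xi$, and the law of $\mathbf X^S$ is within $\Delta$ of that of $\mathbf X$. The first two conditions therefore fail for an expected fraction of at most $C\xi+\Delta$ of the rows. In expectation, at most $C\xi n$ cubes contain two rows of $\mathbf X$, and each accounts for at most one further irregular row.

Put $\delta=\xi n^{-1/D_r}=o(h)$. Suppose row $i$ is regular and no row of $\mathbf X$ lies within sup-distance $\delta$ of $\mathbf x_i^S$. The two posterior factors for its cube have densities $1+a\theta_c^{\mathrm T}\psi(u)$ and $1+a\theta_c^{\mathrm T}\psi(v)$ relative to the uniform law. Here $u$ is the position of $\mathbf x_i^S$, and $v$ is the position of the row of $\mathbf X$, or a boundary point if there is none. In both cases $\|u-v\|\ge\delta/h$ for large $n$. By (A.3),
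$$
H_c^2\ge\frac{a^2}{12}\|\psi(u)-\psi(v)\|^2\ge\frac{c_\xi^2a^2\delta^2}{12h^2}.
$$
Different regular rows occupy different cubes. Outside the event in (A.4), the number of these rows is therefore
$$
O\{h^2/(a\delta)^2\}=O\{n^{2(\beta'-1)/d+2/D_r}\}=o(n),
$$
because $\beta'<\beta_r$.

Sum over $S$. Apart from an expected fraction $2^d(C\xi+5\Delta)+o(1)$ of rows, every swapped version of a row lies within $\delta$ of a row of $\mathbf X$.

**Step 4: there are too few boxes.** Suppose row $i$ has this property and is moved by at least $\tau$ in each coordinate of a set $J$ of size $r$. For large $n$ we have $2\delta<\tau$. The versions $\mathbf x_i^S$, for $\varnothing\ne S\subseteq J$, are then close to $2^r-1$ distinct rows other than $i$.

These rows and row $i$ form an approximate box. In each coordinate outside $J$, all $2^r$ values agree within $2\delta$. In each coordinate of $J$, they form two prescribed groups that each agree within $2\delta$. This imposes
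$$
(d-r)(2^r-1)+r(2^r-2)=(2^r-1)D_r
$$
constraints of width $O(\delta)$. The densities are bounded. A union bound over $J$ and the other rows shows that row $i$ belongs to such a configuration with probability at most $C(n\delta^{D_r})^{2^r-1}\le C\xi$.

Consequently $\mathrm EM_n\le5\cdot2^d\Delta+C\xi+o(1)$. Since $\xi$ is arbitrary, the result follows. ∎

### A.5 Proof of Theorem 4

Condition on the first two subsamples. On $\mathcal E$, the response depends on the retained features only through $\mathcal A$. Part (i) follows from Lemma 1 and Theorem 2.

For part (ii), recall that a squared projection covariance is the expectation of a bounded function of five independent observations (Zhu et al., 2017). Its sample version is the corresponding $V$-statistic. The sample version is thus uniformly consistent, and changing a fraction $\eta$ of the rows changes it by $O(\eta)$. The population version is Lipschitz in total variation.

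The denominators of the projection correlations are bounded away from zero. For $\mathbf y$ this is assumed. For a continuous scalar $X_j$, $\mathrm{Pcov}(X_j,X_j)$ is a positive absolute constant, and the law of $X_j'$ is within $2\mathrm{TV}(f,g)$ of that of $X_j$. Theorem 2 now gives $\max_j|\widehat W_j-W_j|\to0$ in probability.

For inactive $j$, the pairs $(X_j,\mathbf y)$ and $(X_j',\mathbf y)$ would have the same law if $f$ equaled $g$. Their laws are therefore within $2\mathrm{TV}(f,g)$, and $W_j\to0$ in probability. With probability tending to one, $t=\min_{j\in\mathcal A}\widehat W_j$ is positive and exceeds every inactive $|\widehat W_j|$. Inequality (2) then reads $1\le\alpha s$, so $T_\alpha\le t$. ∎

### A.6 Proof of Theorem 5

Fix $j$ and condition on the other original columns. Let $P$ be the law of column $j$ on the rows of its color. Let $P'$ be the law obtained by replacing the potentials with their local Taylor polynomials. Both are product laws.

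The log-ratio $Z=\log(dP/dP')$ is a sum of independent terms of oscillation at most $\omega=Cn^{-\gamma\beta/k}$. Put $v=n\omega^2\asymp n^{-2\zeta}$. By (F1), $|\mathrm EZ|\le v/8$ under both laws. For $t\ge v$, Hoeffding's inequality gives $\Pr(|Z|>t)\le2e^{-t^2/v}$ under both. For $t<v$, the bound in (i) is trivial after enlarging $C$.

The density of $P'$ varies by a factor of at most $e^{1/n}$ on each level set of $T^{(j)}$. Changing measure from $P$ to $P'$ gives
$$
\Pr\{|Z(\mathbf X_j)|\le t,\ |Z(\widetilde{\mathbf X}_j)|>t\}\le e^{t+1/n}P'(|Z|>t).
$$
Let $\Lambda_j=\sum_i\log\{f(\mathbf x_i)/f(\mathbf x_i^{\{j\}})\}$. Then $\Lambda_j\le Z(\mathbf X_j)-Z(\widetilde{\mathbf X}_j)+1/n$. With $\epsilon=2t+1/n$, it follows that
$$
\Pr\big(\max_j\Lambda_j>\epsilon\big)\le Cp\,e^{-t^2/v}. \tag{A.5}
$$

Swapping column $j$ changes none of the level sets used by the sampler. Columns of the same color are not adjacent to $j$, and columns of other colors use other rows. For inactive $j$, condition on $\mathbf Y$, on all other columns and their knockoffs, and on the unordered pair $\{\mathbf X_j,\widetilde{\mathbf X}_j\}$. The odds of the realized orientation are then $e^{\Lambda_j}$. Hence, conditionally,
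$$
\Pr(\widehat W_j>0,\ \Lambda_j\le\epsilon)\le e^\epsilon\Pr(\widehat W_j<0). \tag{A.6}
$$

We finish with the leave-one-out argument of Barber, Candès and Samworth (2020). Let $t_j$ be the threshold from (2) after replacing $\widehat W_j$ with $|\widehat W_j|$. It is fixed by the above conditioning, and it equals $T_\alpha$ when $\widehat W_j>0$. By (2) and (A.6),
$$
\mathrm{FDR}\le\Pr\big(\max_j\Lambda_j>\epsilon\big)+\alpha e^\epsilon\,\mathrm E\sum_{j\notin\mathcal A}\frac{\mathbf 1\{\widehat W_j\le-t_j\}}{1+\#\{l\ne j:\widehat W_l\le-t_j\}} .
$$
Suppose $j$ and $l$ both have nonzero numerators and $t_l\le t_j$. The two modified vectors have the same counts in (2) at $t_l$, so $t_j=t_l$. Each contributing denominator is thus at least the number of contributing indices, and the sum is at most one. With (A.5), this proves (i).

For (ii), note that $P$ is within $\sqrt v/4+1/n=o(1)$ of a law that is uniform on each level set of $T^{(j)}$. By (F2), replacing the knockoff column with a draw from $P(\cdot\mid T^{(j)})$ changes the law of the pair by $o(1)$. The resulting pair has divergence $H(T^{(j)})=O(n^\gamma\log n)=o(n)$ from $P\otimes P$. Superadditivity over rows and Pinsker's inequality give the claim. ∎

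## References

Alon, N. and Spencer, J. H. (2008), *The Probabilistic Method*, 3rd edn, Wiley.

Barber, R. F. and Candès, E. J. (2015), Controlling the false discovery rate via knockoffs, *Ann. Statist.* **43**.

Barber, R. F. and Candès, E. J. (2019), A knockoff filter for high-dimensional selective inference, *Ann. Statist.* **47**.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020), Robust inference with knockoffs, *Ann. Statist.* **48**.

Barber, R. F. and Janson, L. (2022), Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling, *Ann. Statist.* **50**.

Bates, S., Candès, E., Janson, L. and Wang, W. (2021), Metropolized knockoff sampling, *J. Amer. Statist. Assoc.* **116**.

Borell, C. (1982), Positivity improving operators and hypercontractivity, *Math. Z.* **180**.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018), Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection, *J. R. Stat. Soc. B* **80**.

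Carter, A. V. (2002), Deficiency distance between multinomial and multivariate normal experiments, *Ann. Statist.* **30**.

Fan, J. and Lv, J. (2008), Sure independence screening for ultrahigh dimensional feature space, *J. R. Stat. Soc. B* **70**.

Fan, Y., Gao, L., Lv, J. and Xu, X. (2025), Asymptotic FDR control with model-X knockoffs: is moments matching sufficient?, arXiv:2502.05969.

Huang, D. and Janson, L. (2020), Relaxing the assumptions of knockoffs by conditioning, *Ann. Statist.* **48**.

Ingster, Yu. I. (1987), Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics, *Theory Probab. Appl.* **31**.

Kamath, S. (2015), Reverse hypercontractivity using information measures, *Proc. 53rd Allerton Conference*.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022), Local permutation tests for conditional independence, *Ann. Statist.* **50**.

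Liu, W., Ke, Y., Liu, J. and Li, R. (2022), Model-free feature screening and FDR control with knockoff features, *J. Amer. Statist. Assoc.* **117**; arXiv:1908.06597.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. (2006), Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality, *Israel J. Math.* **154**.

Nussbaum, M. (1996), Asymptotic equivalence of density estimation and Gaussian white noise, *Ann. Statist.* **24**.

Romano, Y., Sesia, M. and Candès, E. (2020), Deep knockoffs, *J. Amer. Statist. Assoc.* **115**.

Shah, R. D. and Peters, J. (2020), The hardness of conditional independence testing and the generalised covariance measure, *Ann. Statist.* **48**.

Zhu, L., Xu, K., Li, R. and Zhong, W. (2017), Projection correlation between two random vectors, *Biometrika* **104**.
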